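# One Contraction Suffices: A Short Proof of the Hybrid Actor-Critic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Actor-Critic (HAC) is a policy gradient method whose critic is fitted to offline transitions and on-policy rollouts together. Zhou, Sekhari, Song and Sun (2023) showed that it competes with any policy covered by the offline data when the critic class is nearly Bellman complete, and that it keeps the guarantee of natural policy gradient otherwise. We give a short, self-contained proof of this theorem. We merge the critic's offline and on-policy errors into one unsquared distance, which obeys a single scalar recursion. One identity then yields both guarantees. The argument needs no burn-in, no union bound over iterations, and no separate analysis of natural policy gradient. Over $T$ rounds, it also tolerates inherent Bellman error $1/\sqrt T$ in place of $1/T$.

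## 1 Introduction

Natural policy gradient (NPG) needs a critic that is accurate on the learner's own trajectories, and it needs those trajectories to cover a good policy (Kakade, 2001; Agarwal et al., 2021). Offline methods can take their coverage from a dataset, but they typically need a critic class that is closed under Bellman backups. The main theorem of Zhou et al. (2023, Theorem 1) gives HAC a guarantee of each kind.

Their proof has several stages. It derives a recursion for the squared on-policy error and waits out a burn-in. It substitutes the result into a second inequality to bound the offline error. It then analyzes the regret twice, once by a simulation lemma and once by the performance difference lemma. This suggests a question:

**Can one error measure and one regret decomposition give both guarantees?**

They can. Let $f_k$ be the $k$-th critic iterate for a policy $\pi$. When the two losses have equal weight, we track

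$$D_k=\Big(\|f_k-\mathcal T^\pi f_{k-1}\|_\nu^2+\|f_k-Q^\pi\|_{d^\pi}^2\Big)^{1/2}.$$

This is the distance that the regression tries to minimize. Since it is not squared, the triangle inequality gives

$$D_k\le\sqrt\gamma\,D_{k-1}+2\varepsilon_{\rm be}+\xi_k,$$

where $\varepsilon_{\rm be}$ is the inherent Bellman error and $\xi_k$ is sampling error. Summing this inequality bounds both errors at once. Only the average of the $\xi_k$ appears in the sum, so one use of Markov's inequality covers the entire run. Finally, the two coverage conditions are two ways of bounding the same term in one regret identity.

The full proof is in Appendices A–C. Apart from elementary inequalities, it imports only Hoeffding's lemma.

## 2 Related works

**On-policy RL.** The actor runs exponential weights (Freund and Schapire, 1997) at each state. We analyze it in the usual way (Even-Dar et al., 2009; Agarwal et al., 2021).

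**Off-policy / offline RL.** The value identity in Lemma 1(a) is standard; see Xie and Jiang (2020, Lemma 1). Xie et al. (2021) and Cheng et al. (2022) combine such identities with no-regret actors. Contraction in an on-policy $L^2$ norm goes back to Tsitsiklis and Van Roy (1997), and Zhou et al. (2023) use Lemma 1(b) in squared form. Closest to our recursion is the work of van der Laan and Kallus (2025), who iterate the unsquared contraction for occupancy-weighted evaluation over convex classes. Our class is not convex, and our recursion also carries the residual under a second distribution.

**Least squares.** Lemma 2 is a square-root form of classical oracle inequalities for selection from a finite class (van der Vaart et al., 2006; Mitchell and van de Geer, 2009). Averaging exponential moments is also a known device (Grünwald et al., 2023).

The form of the inequality matters. The hybrid regression is misspecified even under Bellman completeness, because its two losses have different targets. Zhou et al. quote an $O(1/m)$ bound on the excess *squared* error from $m$ samples, and such a bound can fail for misspecified finite classes (see Lecué and Mendelson, 2010). For example, fit the constants $\pm1$ to $\pm1$-valued labels with mean $m^{-1/2}$. The excess is then $4m^{-1/2}$ with probability bounded away from zero. The unsquared inequality holds regardless of misspecification.

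**Hybrid RL.** Song et al. (2022) introduced the transfer coefficient, and Tan et al. (2025) analyze other hybrid actor-critic methods. We know of no proof of the HAC theorem besides the original. From that proof we keep the two comparison functions in the regression and the telescoping of the averaged critic's residual. Our contribution is the joint recursion and the shorter argument built around it.

## 3 Preliminaries

Consider an MDP with states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition kernel $P$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Episodes start from $(s_0,a_0)\sim\mu_0$. For a stationary policy $\pi$, write

$$f(s,\pi)=\mathbb E_{a\sim\pi(s)}f(s,a),\qquad P^\pi f(s,a)=\mathbb E_{s'\sim P(s,a)}f(s',\pi),\qquad \mathcal T^\pi f=r+\gamma P^\pi f.$$

The action-value function $Q^\pi$ is the fixed point of $\mathcal T^\pi$. The occupancy measure is $d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\mu_0(P^\pi)^h$, so every bounded $g$ satisfies

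$$\mathbb E_{d^\pi}[g]=(1-\gamma)\,\mathbb E_{\mu_0}[g]+\gamma\,\mathbb E_{d^\pi}[P^\pi g].\tag{1}$$

As in the proofs of Zhou et al., the value of $\pi$ is $V^\pi=\mathbb E_{\mu_0}[Q^\pi]=H\,\mathbb E_{d^\pi}[r]$, and $\mathcal F$ is a finite class of functions $\mathcal S\times\mathcal A\to[-H,H]$. Note that $|f|\le H$ implies $|\mathcal T^\pi f|\le1+\gamma H=H$.

An *offline sample* is a tuple $(s,a,r,s')$ with $(s,a)\sim\nu$, $r=r(s,a)$ and $s'\sim P(s,a)$. An *on-policy sample* is a tuple $(s,a,y)$ with $(s,a)\sim d^\pi$, $\mathbb E[y\mid s,a]=Q^\pi(s,a)$ and

$$\mathbb E\big[e^{|y|/(2H)}\mid s,a\big]\le4.\tag{2}$$

Labels bounded by $H$ satisfy (2). So does the usual unbounded label, the total reward of a rollout that stops after each step with probability $1-\gamma$. Indeed, that label has $\Pr(y>1+Hu\mid s,a)\le\gamma^{Hu}\le e^{-u}$ for $u\ge0$, so the left side of (2) is at most $2\sqrt e$.

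**Additional notation.** We write $\|f\|_\rho=(\mathbb E_\rho f^2)^{1/2}$, and $\widehat{\mathbb E}$ denotes a sample mean. The notation $O(\cdot)$ hides only absolute constants.

## 4 Hybrid Actor-Critic

We recall the algorithm of Zhou et al. (2023). The first policy is uniform, as it is in their analysis.

> **Algorithm 1 (HAC).** Let $\pi^1$ be uniform and $\eta=H^{-1}\sqrt{\log(A)/T}$. For $t=1,\dots,T$, compute $f^t=\mathrm{HPE}(\pi^t)$ and set
> $$\pi^{t+1}(a\mid s)\propto\pi^t(a\mid s)\,e^{\eta f^t(s,a)}.$$

> **Algorithm 2 (Hybrid Fitted Policy Evaluation, $\mathrm{HPE}(\pi)$).** Choose any $f_0\in\mathcal F$. For $k=1,\dots,K_2$, draw $m$ offline and $m$ on-policy samples, all fresh and independent, and choose
> $$f_k\in\arg\min_{f\in\mathcal F}\ \widehat{\mathbb E}_{\rm off}\big(f(s,a)-r-\gamma f_{k-1}(s',\pi)\big)^2+\lambda\,\widehat{\mathbb E}_{\rm on}\big(f(s,a)-y\big)^2.\tag{3}$$
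> Return the mean of the last $K=K_2-K_1$ iterates.

## 5 Theoretical Analysis

**Assumption 1 (Realizability).** For each $\pi$, some $f\in\mathcal F$ has $\|f-Q^\pi\|_{d^\pi}\le H/\sqrt T$.

Zhou et al. require this distance to be zero, so our assumption is weaker.

**Definition 1 (Inherent Bellman error).** $\varepsilon_{\rm be}=\sup_\pi\max_{f\in\mathcal F}\min_{g\in\mathcal F}\|g-\mathcal T^\pi f\|_\infty$.

**Definition 2 (NPG coverage).** For a comparator policy $\pi^e$, let $C_{\rm npg}=\sup_\pi\|d^{\pi^e}/d^\pi\|_\infty$.

**Definition 3 (Bellman error transfer coefficient).** For a comparator policy $\pi^e$, let $C_{\rm off}$ be the least $C\ge0$ (infinite if there is none) such that, for all $\pi$ and all $f,f'\in\mathcal F$,

$$\mathbb E_{d^{\pi^e}}[\mathcal T^\pi f'-f]\le C\,\|\mathcal T^\pi f'-f\|_\nu.\tag{4}$$

Zhou et al. write $f_h,f_{h+1}$ for $f,f'$. This notation comes from Song et al. (2022), where the two functions vary independently. Their proof, however, applies (4) with $f=f'$ equal to an average of members of $\mathcal F$. One could therefore define $C_{\rm off}$ by requiring (4) only for $f=f'$ in the convex hull of $\mathcal F$. We prove the theorem under both definitions.

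**Theorem 1 (Cumulative suboptimality).** *Let $\delta\in(0,1)$. Run HAC with any $K_1\ge0$, with $K\ge\min\{T,H\sqrt T\}$, and with $m\ge2TH^2\log(2|\mathcal F|/\delta)$. In each case below, with probability at least $1-\delta$, the bound holds for all comparators $\pi^e$ simultaneously.*

*(a) With approximate Bellman completeness. If $\varepsilon_{\rm be}\le1/\sqrt T$ and $\lambda=1$, then*

$$\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le O\Big(H^2\sqrt{T\log A}+H^2\sqrt{\min\{C_{\rm npg},C_{\rm off}^2\}\,T}\Big).$$

*(b) Without Bellman completeness. If Assumption 1 holds and $\lambda\ge T/4$, then, for any value of $\varepsilon_{\rm be}$,*

$$\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le O\Big(H^2\sqrt{T\log A}+H^2\sqrt{C_{\rm npg}\,T}\Big).$$

If $T<4H^2$, both bounds hold for any sequence of policies, because the sum is at most $HT\le2H^2\sqrt T$. In the proofs we therefore assume $T\ge4H^2$, which gives

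$$K\ge H\sqrt T\qquad\text{and}\qquad\lambda\ge1.\tag{5}$$

Theorem 1 contains the theorem of Zhou et al. They take $K_1=4\lceil\log(1/\gamma)\rceil$, $K=T$ and the same $m$, and they separate the cases at $\varepsilon_{\rm be}=1/T$. Their proof sets $\lambda=1$ in the first case. In the second it sets $\lambda=T/2-1$, which is at least $T/4$ once $T\ge4$.

**Remark (why Assumption 1 has slack).** Exact realizability of every stochastic policy by a finite class is degenerate. It confines $V^\pi$ to the finite set $\{\mathbb E_{\mu_0}f:f\in\mathcal F\}$. Since $V^\pi$ is continuous along segments of policies, all policies then have the same value. We make no use of this. The hypotheses of Theorem 1 have no such defect: in any finite MDP, they hold for the class of all functions with values in $T^{-1/2}\mathbb Z\cap[-H,H]$.

## 6 Conclusion

Both guarantees for HAC follow from a bound on the unsquared distance that its critic minimizes. The same proof shows that the burn-in can be dropped, that $H\sqrt T$ critic iterations per round are enough, and that inherent Bellman error $1/\sqrt T$ is harmless. We have not treated the separate result of Zhou et al. for parameterized policies.

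## Appendix A: Preliminaries

**Lemma 1.** *For every policy $\pi$ and bounded $f$:*

*(a)* $V^\pi=\mathbb E_{\mu_0}[f]+H\,\mathbb E_{d^\pi}[\mathcal T^\pi f-f]$;

*(b)* $\|\mathcal T^\pi f-Q^\pi\|_{d^\pi}\le\sqrt\gamma\,\|f-Q^\pi\|_{d^\pi}$.

*Proof.* Part (a) is (1) with $g=f$, together with $V^\pi=H\,\mathbb E_{d^\pi}[r]$. For (b), put $u=f-Q^\pi$, so that $\mathcal T^\pi f-Q^\pi=\gamma P^\pi u$. Jensen's inequality and (1) with $g=u^2$ give
$$\|\gamma P^\pi u\|_{d^\pi}^2\le\gamma^2\,\mathbb E_{d^\pi}[P^\pi(u^2)]\le\gamma\|u\|_{d^\pi}^2.\qquad\blacksquare$$

**Lemma 2 (Least squares).** *For $j=1,2$, let $w_j\in(0,1]$, and let $(x_j,y_j)$ be a random pair with $x_j\sim\rho_j\in\Delta(\mathcal S\times\mathcal A)$. Suppose $y_j$ satisfies (2) and has conditional mean $u_j(x_j)$. Given $m$ copies of each pair, all independent, let $\hat f$ minimize $\sum_jw_j\widehat{\mathbb E}(f(x_j)-y_j)^2$ over $\mathcal F$. Define*

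$$D(f)=\Big(\sum_jw_j\|f-u_j\|_{\rho_j}^2\Big)^{1/2},\qquad\xi=D(\hat f)-\min_{g\in\mathcal F}D(g).$$

*Then $\mathbb E\exp(cm\xi^2/H^2)\le|\mathcal F|$ for an absolute constant $c>0$.*

*Proof.* Divide all functions and labels by $H$, so that we may take $H=1$. Let $g$ minimize $D$ over $\mathcal F$. Fix $f\in\mathcal F$, and put $\Delta=D(f)-D(g)$ and $\Sigma=D(f)+D(g)$. It suffices to show that

$$\Pr(\hat f=f)\le e^{-cm\Delta^2},$$

since each $f$ then contributes at most $1$ to the expectation. We may assume $\Delta>0$.

On one sample of type $j$, the weighted loss of $f$ minus that of $g$ is

$$X_j=w_j\big(f(x_j)-g(x_j)\big)\big(f(x_j)+g(x_j)-2y_j\big).$$

Thus $\sum_j\mathbb EX_j=D(f)^2-D(g)^2=\Delta\Sigma$.

Let $Y_j=1+|y_j|$. Then $|X_j|\le2w_j|f(x_j)-g(x_j)|\,Y_j\le4Y_j$ and $Y_j^2\le32e^{Y_j/4}$. With $B=512\sqrt e$, condition (2) and then the triangle inequality give

$$\sum_j\mathbb E\big[X_j^2e^{|X_j|/16}\big]\le128\sum_jw_j\,\mathbb E\big[(f-g)^2(x_j)\,e^{Y_j/2}\big]\le B\sum_jw_j\|f-g\|_{\rho_j}^2\le B\Sigma^2.$$

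If $\hat f=f$, the $2m$ sampled loss differences have a nonpositive sum. Apply Markov's inequality, then $e^{-v}\le1-v+v^2e^{|v|}$ and $1+v\le e^v$. For $0<\theta\le1/16$ this yields

$$\Pr(\hat f=f)\le\prod_j\big(\mathbb Ee^{-\theta X_j}\big)^m\le\exp\big(-m\theta\Delta\Sigma+mB\theta^2\Sigma^2\big).$$

Since $\Delta\le\Sigma$, we may take $\theta=\Delta/(2B\Sigma)$. This proves the claim with $c=1/(4B)$. $\blacksquare$

## Appendix B: Hybrid Fitted Policy Evaluation Analysis

Consider round $t$ and write $\pi=\pi^t$. Shift the iteration index by $K_1$, so that $f^t=\frac1K\sum_{k=1}^Kf_k$ and $f_0\in\mathcal F$ is the preceding iterate. Define

$$D_k=\Big(\lambda^{-1}\|f_k-\mathcal T^\pi f_{k-1}\|_\nu^2+\|f_k-Q^\pi\|_{d^\pi}^2\Big)^{1/2},\qquad D^t=\frac1K\sum_{k=1}^KD_k.$$

Set $D_0=2H$, so that $\|f_k-Q^\pi\|_{d^\pi}\le D_k$ for all $k\ge0$.

**Lemma 3.** *In either case of Theorem 1, with probability at least $1-\delta$,*
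$$\bar D:=\frac1T\sum_{t=1}^TD^t=O\big(H/\sqrt T\big).$$

*Proof.* Conditionally on all earlier data, the regression (3) divided by $\lambda$ is an instance of Lemma 2. Its weights are $(1/\lambda,1)$, its distributions are $(\nu,d^\pi)$, and its conditional means are $(\mathcal T^\pi f_{k-1},Q^\pi)$. The offline label is bounded by $H$, so it satisfies (2). Let $\xi_k$ be the corresponding error $\xi$. For every $g\in\mathcal F$,

$$D_k\le\lambda^{-1/2}\|g-\mathcal T^\pi f_{k-1}\|_\nu+\|g-Q^\pi\|_{d^\pi}+\xi_k.\tag{6}$$

Let $\bar\xi$ be the mean of these errors over all $TK$ pairs $(t,k)$. The function $x\mapsto\exp(cmx^2/H^2)$ is convex, so Lemma 2 gives $\mathbb E\exp(cm\bar\xi^2/H^2)\le|\mathcal F|$. By Markov's inequality, with probability at least $1-\delta$,

$$\bar\xi\le H\sqrt{\frac{\log(|\mathcal F|/\delta)}{cm}}\le\frac1{\sqrt{2cT}}.$$

*Case (a).* In (6), choose $g$ uniformly within $\varepsilon_{\rm be}$ of $\mathcal T^\pi f_{k-1}$. The triangle inequality and Lemma 1(b) give

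$$D_k\le\sqrt\gamma\,D_{k-1}+2\varepsilon_{\rm be}+\xi_k.$$

Averaging over $k$ and $t$, and using (5), we get

$$(1-\sqrt\gamma)\,\bar D\le\frac{2H}K+2\varepsilon_{\rm be}+\bar\xi=O\big(1/\sqrt T\big).$$

The claim follows because $1-\sqrt\gamma\ge1/(2H)$.

*Case (b).* In (6), choose $g$ from Assumption 1. Averaging gives
$$\bar D\le\frac{2H}{\sqrt\lambda}+\frac H{\sqrt T}+\bar\xi=O\big(H/\sqrt T\big).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 1

### C.1 Supporting Technical Result

**Lemma 4 (Exponential weights).** *For every state $s$ and policy $\pi^e$,*
$$\sum_{t=1}^T\big(f^t(s,\pi^e)-f^t(s,\pi^t)\big)\le\tfrac32H\sqrt{T\log A}.$$

*Proof.* Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^{\eta Z}\le\eta\,\mathbb EZ+\eta^2H^2/2$ whenever $|Z|\le H$. The normalizing constants of the policy updates telescope, so

$$\begin{aligned}\eta\sum_tf^t(s,\pi^e)-\log A&\le\log\Big(\frac1A\sum_ae^{\eta\sum_tf^t(s,a)}\Big)=\sum_t\log\mathbb E_{a\sim\pi^t(s)}e^{\eta f^t(s,a)}\\&\le\eta\sum_tf^t(s,\pi^t)+\frac{T\eta^2H^2}2.\end{aligned}$$

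Divide by $\eta$ and substitute its value. $\blacksquare$

### C.2 Final Bound on Cumulative Suboptimality

Work on the event of Lemma 3, which does not depend on $\pi^e$. Fix a round $t$, write $\pi=\pi^t$, and let $b=\mathcal T^\pi f^t-f^t$ be the critic's Bellman residual. Apply Lemma 1(a) with $f=f^t$ to both $\pi^e$ and $\pi$, and subtract:

$$\frac{V^{\pi^e}-V^\pi}H=\mathbb E_{d^{\pi^e}}\big[\mathcal T^{\pi^e}f^t-\mathcal T^\pi f^t\big]-\mathbb E_{d^\pi}[b]+\mathbb E_{d^{\pi^e}}[b].\tag{7}$$

*Term 1.* This term equals $\gamma\,\mathbb E[f^t(s',\pi^e)-f^t(s',\pi^t)]$, where $(s,a)\sim d^{\pi^e}$ and $s'\sim P(s,a)$. The law of $s'$ does not depend on $t$. By Lemma 4, the sum over $t$ is at most $\frac32H\sqrt{T\log A}$.

*Term 2.* By Lemma 1(b) and convexity of the norm,

$$|\mathbb E_{d^\pi}[b]|\le\|b\|_{d^\pi}\le2\|f^t-Q^\pi\|_{d^\pi}\le2D^t.\tag{8}$$

*Term 3.* In both cases, Definition 2 and (8) give

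$$\mathbb E_{d^{\pi^e}}[b]\le\|b\|_{d^{\pi^e}}\le2\sqrt{C_{\rm npg}}\,D^t.$$

In case (a) there is a second bound. Since $\mathcal T^\pi$ is affine,

$$b=\frac1K\sum_{k=1}^K\big(\mathcal T^\pi f_{k-1}-f_k\big)+\frac{\mathcal T^\pi f_K-\mathcal T^\pi f_0}K.$$

The $k$-th summand has $\nu$-norm at most $D_k$, because $\lambda=1$. The last fraction is uniformly bounded by $2H/K\le2/\sqrt T$. Apply (4) to each summand, or to $b$ itself under the convex-hull definition of $C_{\rm off}$. Either way,

$$\mathbb E_{d^{\pi^e}}[b]\le(1+C_{\rm off})\big(D^t+2/\sqrt T\big).$$

Let $C=\min\{\sqrt{C_{\rm npg}},C_{\rm off}\}$ in case (a), and $C=\sqrt{C_{\rm npg}}$ in case (b). Summing (7) over $t$ gives

$$\sum_{t=1}^T\big(V^{\pi^e}-V^{\pi^t}\big)\le\tfrac32H^2\sqrt{T\log A}+H(3+2C)\big(T\bar D+2\sqrt T\big).$$

By Lemma 3 and $A\ge2$, the right side is $O\big(H^2\sqrt{T\log A}+H^2C\sqrt T\big)$. This proves Theorem 1. $\blacksquare$

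### C.3 Sample Complexity Bound

Let $L=\log A+C^2$ and $\varepsilon\in(0,H]$. Take $T$ to be a sufficiently large constant multiple of $H^4L/\varepsilon^2$, and suppose the relevant case of Theorem 1 applies. Then the average suboptimality of $\pi^1,\dots,\pi^T$ against $\pi^e$ is at most $\varepsilon$, with probability at least $1-\delta$.

With $K_1=0$, $K=\lceil H\sqrt T\rceil$ and the smallest permitted $m$, the number of samples of each kind is

$$TKm=O\big(H^{13}L^{5/2}\varepsilon^{-5}\log(2|\mathcal F|/\delta)\big).$$

The corresponding bound of Zhou et al. is $O\big(H^{14}L^3\varepsilon^{-6}\log(2|\mathcal F|/\delta)\big)$.
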